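\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\mX{\mathcal{X}}
\def\mY{\mathcal{Y}}
\def\mP{\mathcal{P}}
\def\conv{\operatorname{conv}}
\def\cconv{\overline{\operatorname{conv}}}
\def\supp{\operatorname{supp}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\VK}{\textup{(V$_K$)}}
\newcommand{\AK}{\textup{(A$_K$)}}

\title{A Short Proof of the Support Theorem for\\ Dependent Dirichlet Processes on Polish Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Iturriaga, Sing Long and Jara that a dependent Dirichlet process on Polish spaces has every weakly continuous family of probability measures in its compact-weak support. Splitting off the first stick shows that the support is stable under convex combinations with an atom, with coefficients that may depend on the predictor. One finite cover of the predictor set then finishes the proof, with no tightness argument, no partition of the parameter space and no truncation of the stick-breaking series. The argument applies unchanged to test functions with values in a Banach space. Taking the mixture kernel as the test function gives the Hellinger, $L^\infty$ and Kullback--Leibler support of the induced mixtures, and hence weak posterior consistency.
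\end{abstract}

\noindent\textbf{Keywords:} Bayesian nonparametrics, Dependent stick-breaking processes, Topological support, Distributional equations

\section{Introduction}

This paper concerns the support of priors for a family $\{P_x:x\in\mX\}$ of probability measures on a Polish space $\Theta$, indexed by a predictor in a Polish space $\mX$. The standard example is the dependent Dirichlet process (DDP) of \citet{Mac}, in which the sticks and atoms of the representation of \citet{Seth} become stochastic processes on $\mX$. For such a prior to be useful, it should approximate any reasonable family with positive probability, preferably uniformly in the predictor. Posterior consistency is usually deduced from this property.

For a single random measure, support theorems go back to \citet{Ferg}. They were extended to general i.i.d.\ sticks by \citet{Hjort} and to species sampling priors by \citet{BO}. For Euclidean DDPs, \citet{BJQ12} studied the weak, Hellinger and Kullback--Leibler support, and \citet{DNO} recently treated a thinned version with finitely many groups. Large support and consistency for predictor-dependent mixtures were studied by \citet{PDT} and \citet{NP}. Results that are uniform in the predictor were obtained for Bernstein mixtures by \citet{BJQ17} and \citet{WBJ}.

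The theory on general Polish spaces is due to \citet{ISJ}, henceforth ISJ. All numbering and comparisons below refer to the arXiv version of that paper. We take as its main theorem the compact-weak support theorem, ISJ Theorem~4.6, on which its uniform support theorems for mixtures and its consistency theorems rest. The proof in ISJ replaces the target by a tight interpolant, restricts it to a compact subset of $\Theta$, cuts this subset into cells, matches the first weights of the process to the masses of the cells, and bounds the remaining weights. The passage to mixtures takes several more covering arguments, because the theorem handles only finitely many test functions at a time.

Our proof does not discretize the target measures. For a test function $f$, it uses only that $x\mapsto\int f\,dP_x$ is continuous and takes values in the closed convex hull of $f(\Theta)$. We show that \emph{every} function with these two properties lies in the support of $x\mapsto\int f\,dG_x$, where $G$ is the DDP. The probabilistic part of the argument is a single identity involving one stick and one atom. Since the dimension of the range of $f$ plays no role, a whole mixture kernel can serve as one test function.

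The ingredients are classical. Splitting off the first stick gives the distributional equation of \citet{Seth}, which \citet{FT} and \citet{Hjort} used to study random means. The invariance of the support under the affine maps in such an equation is familiar from self-similar measures \citep{Hut} and perpetuities \citep{BDM}. The approximation step is the projection of \citet{Schau}, used as in Stone--Weierstrass theorems for sets closed under continuous convex combinations \citep{Prolla}; similar weights occur in ISJ Lemma~A.1. Our contribution is to show that these ingredients suffice, both for the process and for its mixtures.

Sections~\ref{sec:prelim} and~\ref{sec:ddp} fix notation and hypotheses. Section~\ref{sec:prop} states the main theorem and its variants, and Sections~\ref{sec:mix} and~\ref{sec:mixprop} deal with mixtures. The proofs are in the appendix. That of the main theorem is contained in Appendices~\ref{pf:hull} and~\ref{pf:main}, which can be read first.

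\section{Preliminaries}\label{sec:prelim}

The spaces $\mX,\mY,\Gamma,\Theta$ are Polish, $\mP(\Theta)$ is the set of Borel probability measures on $\Theta$, and $K$ is a nonempty compact subset of $\mX$. We let $(E,|\cdot|)$ be a separable Banach space and put $\|F\|_K:=\sup_{x\in K}|F(x)|$. For ISJ Theorem~4.6 itself, $E=\R^n$ is enough.

For a bounded Borel function $f:\Theta\to E$ and $Q\in\mP(\Theta)$, we write $Qf$ for the Bochner integral $\int f\,dQ$. For $P\in\mP(\Theta)^{\mX}$, we write $Pf$ for the function $x\mapsto P_xf$. The family $P$ is \emph{weakly continuous} if $Pf$ is continuous for all bounded continuous real $f$, and \emph{strongly continuous} if this holds for all bounded Borel real $f$. The main proof uses the following consequence of the separation theorem:
\begin{equation}\label{eq:mean}
C\subset E\text{ closed and convex},\quad Q(f\in C)=1\qquad\Longrightarrow\qquad Qf\in C.
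\end{equation}

The results on continuity and mixtures use three further textbook theorems.
\begin{enumerate}
\item \emph{Scheff\'e's theorem} \citep{Bill}. Probability densities that converge pointwise to a probability density converge in $L^1$.
\item \emph{Skorokhod's representation} \citep{Bill}. If $Q_n\to Q$ weakly in $\mP(\Theta)$, there are random variables $T_n\sim Q_n$ and $T\sim Q$ on one probability space with $T_n\to T$ almost surely (a.s.).
\item \emph{Schwartz's theorem} \citep{Schw,GV}. Consider a prior on densities on a Polish space that gives positive mass to $\{m:\KL{m^0}{m}<\eps\}$ for every $\eps>0$, where $\KL{m^0}{m}:=\int m^0\log(m^0/m)$. Then the posterior is \emph{weakly consistent} at $m^0$: under i.i.d.\ sampling from $m^0$, the posterior mass of each weak neighborhood of $m^0$ tends to one a.s.
\end{enumerate}

\section{Dependent Dirichlet processes}\label{sec:ddp}

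\begin{definition}
Let $(V_i)_{i\ge1}$ be i.i.d.\ $[0,1]$-valued processes on $\mX$, the \emph{sticks}. Let $(\theta_i)_{i\ge1}$ be i.i.d.\ $\Theta$-valued processes on $\mX$, the \emph{atoms}, independent of the sticks. Put
\[
G_x:=\sum_{i\ge1}\pi_{i,x}\,\delta_{\theta_{i,x}},\qquad \pi_{i,x}:=V_{i,x}\prod_{j<i}(1-V_{j,x}),
\]
and suppose that a.s.\ $\sum_i\pi_{i,x}=1$ for all $x$. We call $G$ a \emph{dependent stick-breaking process}, and denote the law of $\theta_{1,x}$ by $G^0_x$.
\end{definition}

The process is a DDP when $V_{1,x}\sim\mathrm{Beta}(1,\alpha_x)$. It is a single-atoms DDP ($\theta$DDP) if in addition the atoms do not depend on $x$, and a single-weights DDP ($w$DDP) if instead the sticks do not. We never use the Beta marginals, so $G$ will be any dependent stick-breaking process.

We work on the product space of all sticks and atoms. A statement holds \emph{with positive probability} if it holds on some event of positive probability. For measurable statements this is the usual meaning, and it spares us from assuming regular paths.

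Let $G'$ be the process built from $(V_{i+1},\theta_{i+1})_{i\ge1}$. Then
\begin{equation}\label{eq:split}
G_x=V_{1,x}\,\delta_{\theta_{1,x}}+(1-V_{1,x})\,G'_x\qquad\text{for all }x\in\mX,
\end{equation}
where $V_1$, $\theta_1$ and $G'$ are independent and $G'$ is a copy of $G$. We consider two conditions.
\begin{description}
\item[\VK] For every continuous $h:K\to[0,1]$ and every $\eps>0$, with positive probability $\|V_1-h\|_K<\eps$.
\item[\AK] For every nonempty open $U\subset\Theta$, with positive probability $\theta_{1,x}\in U$ for all $x\in K$.
\end{description}
Both hold for every $K$ under the hypotheses of ISJ Theorem~4.6. Indeed, \VK{} is its second hypothesis, since $h$ extends continuously to $\mX$. Condition \AK{} is its fourth hypothesis for a DDP, and its third, full support of the law of the atoms, for a $\theta$DDP. We do not need its first hypothesis, continuity of the sticks.

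\section{Properties of the processes}\label{sec:prop}

\subsection{Continuity}

The following lemma is not needed for the main theorem, but will be used for mixtures. Its second part recovers ISJ Theorems~4.1, 4.2 and~4.4. The proof is in Appendix~\ref{pf:cont}.

\begin{lemma}\label{lem:cont}
The following assertions hold.
\begin{enumerate}
\item If $P$ is weakly continuous and $f:\Theta\to E$ is bounded and continuous, then $Pf$ is continuous.
\item If the sticks and atoms have a.s.\ continuous paths, then $G$ is a.s.\ weakly continuous. If moreover the atoms do not depend on $x$, then $G$ is a.s.\ continuous in total variation.
\end{enumerate}
\end{lemma}

\subsection{Support}

For an $E$-valued process $Z$, define its \emph{support on $K$} by
\[
S_K(Z):=\{F\in C(K,E):\text{ for every $\eps>0$, with positive probability }\|Z-F\|_K<\eps\}.
\]
By the triangle inequality, this set is closed under uniform limits. We can now state the main theorem, which is proved in Appendix~\ref{pf:main}. Its last assertion is ISJ Theorem~4.6.

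\begin{theorem}\label{thm:main}
Suppose that \VK{} and \AK{} hold. Let $f:\Theta\to E$ be bounded and continuous, and let $P\in\mP(\Theta)^{\mX}$ be such that $Pf$ is continuous on $K$. Then $Pf\in S_K(Gf)$.

In particular, if $P$ is weakly continuous, $f_1,\dots,f_n$ are bounded continuous real functions and $\eps_1,\dots,\eps_n>0$, then with positive probability
\[
\sup_{x\in K}\left|\int f_i\,dG_x-\int f_i\,dP_x\right|<\eps_i\qquad\text{for all }i\le n.
\]
\end{theorem}

The theorem follows at once from the next lemma, in which no target measure appears. We prove the lemma in Appendix~\ref{pf:hull}.

\begin{lemma}\label{lem:hull}
Suppose that \VK{} holds. Let $f:\Theta\to E$ be bounded and Borel, and put
\[
A:=S_K(f\circ\theta_1),\qquad C_x:=\cconv\{a(x):a\in A\}.
\]
If $F\in C(K,E)$ and $F(x)\in C_x$ for all $x\in K$, then $F\in S_K(Gf)$.
\end{lemma}

The same lemma handles the other topologies. The following variants are proved in Appendix~\ref{pf:var}.

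\begin{theorem}\label{thm:var}
Let $f:\Theta\to E$ be bounded and Borel, and let $Pf$ be continuous on $K$. Then $Pf\in S_K(Gf)$ in each of the following cases.
\begin{enumerate}
\item Condition \VK{} holds, and $P_x\ll\mu$ for all $x\in K$, where $\mu$ is a measure with this property: if $\mu(B)>0$, then with positive probability $\theta_{1,x}\in B$ for all $x\in K$.
\item Condition \VK{} holds and $f\circ\theta_1$ has a.s.\ continuous paths on $K$. Moreover, either $P_x\ll G_x^0$ for all $x\in K$, or $f$ is continuous and $\supp P_x\subset\supp G^0_x$ for all $x\in K$.
\item The function $f$ is continuous and $K$ consists of $n$ points $x_1,\dots,x_n$. The sticks do not depend on $x$ and have full support in $[0,1]$, and $(\theta_{1,x_1},\dots,\theta_{1,x_n})$ has full support in $\Theta^n$.
\end{enumerate}
\end{theorem}

When $K$ is finite, every function on $K$ is continuous, and \VK{} and \AK{} follow from full support of the finite-dimensional laws. Thus Theorem~\ref{thm:main} and case~3 give the product-weak theorem, ISJ Theorem~4.5. Case~1, applied to strongly continuous $P$, gives the compact-strong theorem, ISJ Theorem~4.8. Case~2 gives the product-strong theorem, ISJ Theorem~4.7, for the DDP and the $\theta$DDP.\footnote{The $w$DDP part of ISJ Theorem~4.7 is printed with a hypothesis on the sticks that a $w$DDP cannot meet at two distinct predictors. Under the hypotheses on sticks and atoms in case~3, its conclusion can fail. Take $\mX=\{1,2\}$ and $\Theta=[0,1]$, let $P_1$ be Lebesgue measure, and let $P_2$ have full support and be carried by $\mathbb Q$. If the atoms have law $\frac12(P_1\otimes P_1+P_2\otimes P_2)$, then $P_x\ll G^0_x$, but $G_1(\mathbb Q)=G_2(\mathbb Q)$ a.s.} It also shows that, for atoms with continuous paths, \AK{} can be weakened in Theorem~\ref{thm:main} to full support of each marginal $G^0_x$.

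\section{Induced mixtures}\label{sec:mix}

Let $\nu$ be a $\sigma$-finite Borel measure on $\mY$; this includes every locally finite one. Let $\psi:\mY\times\Gamma\times\Theta\to[0,\infty)$ be continuous, with $\int\psi(y,\gamma,t)\,d\nu(y)=1$ for all $(\gamma,t)$. A family $P$ induces the densities
\[
\rho^P_{\gamma,x}(y):=\int\psi(y,\gamma,t)\,dP_x(t).
\]
The support and consistency theorems for mixtures in ISJ assume the following decay condition.
\begin{description}
\item[\textup{(D)}] For every $(y,\gamma)$ and $\eps>0$, there are a neighborhood $W$ of $(y,\gamma)$ and a compact $T\subset\Theta$ such that $\psi<\eps$ on $W\times(\Theta\setminus T)$.
\end{description}
We do not assume (D). The next lemma, proved in Appendix~\ref{pf:decay}, serves only to check that our hypotheses follow from those of ISJ.

\begin{lemma}\label{lem:decay}
Suppose that $\mY$ is compact and \textup{(D)} holds. Then $\psi$ is bounded on $\mY\times L\times\Theta$ for every compact $L\subset\Gamma$. If also $\psi>0$, then $\nu$ is finite and $\Theta$ is compact.
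\end{lemma}

\section{Properties of the induced mixtures}\label{sec:mixprop}

\subsection{Support}

All six support theorems for mixtures come from two choices of the space $E$. The proof is in Appendix~\ref{pf:mix}.

\begin{theorem}\label{thm:mix}
Suppose that \VK{} and \AK{} hold, or that $G$ and $K$ are as in case~3 of Theorem~\ref{thm:var}. Let $P$ be weakly continuous on $K$, let $L\subset\Gamma$ be compact, and let $\eps>0$. Then with positive probability
\[
\sup_{(\gamma,x)\in L\times K}d(\rho^P_{\gamma,x},\rho^G_{\gamma,x})<\eps
\]
in each of the following cases.
\begin{enumerate}
\item $d$ is the Hellinger distance.
\item $d(p,q)=\sup_y|p(y)-q(y)|$, the space $\mY$ is compact, and $\psi$ is bounded on $\mY\times L\times\Theta$.
\item $d(p,q)=\KL{p}{q}$, the space $\mY$ is compact, and $\psi$ is positive and bounded on $\mY\times L\times\Theta$.
\end{enumerate}
\end{theorem}

For finite $K$ and $L$ there is no restriction on $P$, and we obtain ISJ Theorems~6.2, 6.4 and~6.6. For general $K$ and $L$ we obtain ISJ Theorems~6.3, 6.5 and~6.7. These statements refer to ``Theorem 5'' and ``Theorem 7 in Part I'', which their proofs use as the product-weak and compact-weak theorems, and we read them in that way.

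The last three statements are printed for arbitrary $P$, but the appendix of ISJ takes $P$ weakly continuous, and some continuity is unavoidable. Our proof uses weak continuity only to ensure that $Pf$ is continuous, where $f$ is the kernel viewed as a test function. For sticks and atoms with continuous paths, this weaker condition is also necessary in cases~1 and~2: by Lemma~\ref{lem:cont}, the conclusion makes $Pf$ a uniform limit of continuous functions. For example, take $\mY=\Theta=\{0,1\}$ with counting measure, $\psi(y,t)=(1+1_{\{y=t\}})/3$ and $K=[0,1]$. For such processes, all three conclusions fail for small $\eps$ when $P_0=\delta_0$ and $P_x=\delta_1$ for $x>0$.

\subsection{Posterior consistency}

Let the predictors have density $p^0$ with respect to a $\sigma$-finite measure on $\mX$. Let $\gamma$ be a $\Gamma$-valued random variable, possibly constant, independent of the sticks and atoms. The prior is the law of the joint density
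\[
m(y,x):=p^0(x)\,\rho^G_{\gamma,x}(y).
\]
For this prior to be defined, we take the sticks and atoms to be jointly measurable in the predictor and the outcome, as they are when their paths are continuous. The following theorem is proved in Appendix~\ref{pf:cons}.

\begin{theorem}\label{thm:cons}
Suppose that \VK{} and \AK{} hold for every $K$, that $\mY$ and $\Theta$ are compact, and that $\psi>0$. Let $P$ be weakly continuous and let $\gamma_0$ lie in the support of the law of $\gamma$. Then the posterior is weakly consistent at $m^0(y,x):=p^0(x)\,\rho^P_{\gamma_0,x}(y)$.
\end{theorem}

By Lemma~\ref{lem:decay}, this contains ISJ Theorems~6.8 and~6.9, where the conditions on the prior of $\gamma$ are left implicit. Compactness of $\mX$, which the argument in ISJ uses, is not required.

\section{Concluding remarks}

The support theorems above rest on one identity, equation~\eqref{eq:key} below, and one finite cover of the predictor set. Changing the topology only changes the test function $f$. The Beta marginals play no role, but we do use that the sticks are i.i.d., through~\eqref{eq:split}. We have not addressed the results of ISJ on association and on the failure of strong continuity, which are independent of its support theorems.

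\appendix

\section{Proofs of the results}

\subsection{The continuity of the processes}

\subsubsection{Proof of Lemma~\ref{lem:cont}}\label{pf:cont}

Let $x_n\to x$. For the first part, take $T_n\sim P_{x_n}$ and $T\sim P_x$ with $T_n\to T$ a.s. By dominated convergence, $|P_{x_n}f-P_xf|\le\mathbb E|f(T_n)-f(T)|\to0$.

For the second, fix an outcome for which all paths are continuous and the weights sum to one everywhere. If $f$ is real and $|f|\le1$, then
\[
|G_{x_n}f-G_xf|\le\sum_i|\pi_{i,x_n}-\pi_{i,x}|+\sum_i\pi_{i,x}\,|f(\theta_{i,x_n})-f(\theta_{i,x})|.
\]
The first sum does not involve $f$ and tends to zero by Scheff\'e's theorem. The second tends to zero by dominated convergence if $f$ is continuous, and vanishes for every $f$ if the atoms do not depend on $x$.\qed

\subsection{The support of the processes}

\subsubsection{Proof of Lemma~\ref{lem:hull}}\label{pf:hull}

Write $S:=S_K(Gf)$ and rescale so that $|f|\le1$.

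\medskip\noindent\emph{Step 1. We have $A\subset S$. Moreover, $ha+(1-h)H\in S$ whenever $a\in A$, $H\in S$ and $h:K\to[0,1]$ is continuous.} By~\eqref{eq:split},
\begin{equation}\label{eq:key}
Gf-ha-(1-h)H=(V_1-h)(f\circ\theta_1-G'f)+h\,(f\circ\theta_1-a)+(1-h)(G'f-H).
\end{equation}
Each of the inequalities
\[
\|V_1-h\|_K<\eps,\qquad\|f\circ\theta_1-a\|_K<\eps,\qquad\|G'f-H\|_K<\eps
\]
holds with positive probability, by \VK{} and the definitions of $A$ and $S$. By independence they hold together with positive probability, and then~\eqref{eq:key} has norm at most $3\eps$ on $K$. For $h\equiv1$ neither $H$ nor the third inequality is needed, so $A\subset S$.

\medskip\noindent\emph{Step 2. If $a_1,\dots,a_m\in A$, and $w_1,\dots,w_m\ge0$ are continuous on $K$ with positive sum, then $\sum_kw_ka_k/\sum_kw_k\in S$.} If all the $w_k$ are positive, this follows from Step~1 by induction on $m$, with $h=w_m/(w_1+\dots+w_m)$. In general, replace $w_k$ by $w_k+\delta$ and let $\delta\downarrow0$. The convergence is uniform on the compact set $K$, and $S$ is closed.

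\medskip\noindent\emph{Step 3. We have $F\in S$.} Fix $\eps>0$. By hypothesis, the open sets $\{x\in K:|c(x)-F(x)|<\eps\}$, with $c\in\conv A$, cover $K$. Choose $c_1,\dots,c_r$ giving a finite subcover, and put
\[
u_j:=\max\{\eps-|c_j-F|,\,0\},\qquad H:=\frac{\sum_ju_jc_j}{\sum_ju_j}.
\]
The denominator is positive. Each $H(x)$ is an average of points within $\eps$ of $F(x)$, so $\|H-F\|_K\le\eps$. Expanding each $c_j$ as a convex combination of elements of $A$ puts $H$ in the form of Step~2, so $H\in S$. Since $S$ is closed, $F\in S$.\qed

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

For $t\in\Theta$, apply \AK{} to the open sets $\{s:|f(s)-f(t)|<\eps\}$. This shows that the constant function $f(t)$ belongs to $A$. Hence $f(\Theta)\subset C_x$, so $P_xf\in C_x$ by~\eqref{eq:mean}, and Lemma~\ref{lem:hull} applies to $F=Pf$. For the last assertion, take $f=(f_1,\dots,f_n)$ and $E=\R^n$ with the maximum norm.\qed

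\subsubsection{Proof of Theorem~\ref{thm:var}}\label{pf:var}

In the first two cases, by Lemma~\ref{lem:hull} and~\eqref{eq:mean}, it suffices to check that $P_x(f\in C_x)=1$ for $x\in K$.

\emph{Case 1.} Let $N$ be the union of all open balls $B\subset E$ with $\mu(f\in B)=0$. Countably many of them cover $N$, so $\mu(f\in N)=0$ and hence $P_x(f\in N)=0$. If $e\notin N$, then $\mu(|f-e|<\eps)>0$ for all $\eps>0$, so the constant $e$ belongs to $A$. Thus $E\setminus N\subset C_x$.

\emph{Case 2.} The process $f\circ\theta_1$ is a random element of the separable space $C(K,E)$, so it lies a.s.\ in its support $A$. Hence $G^0_x(f\in C_x)=1$, which is enough if $P_x\ll G_x^0$. If $f$ is continuous, the set $\{f\in C_x\}$ is closed, so it contains $\supp G^0_x$ and therefore $\supp P_x$.

\emph{Case 3.} Apply Theorem~\ref{thm:main} with a one-point predictor space, the same sticks, and the atoms $(\theta_{i,x_1},\dots,\theta_{i,x_n})\in\Theta^n$. Use the target $P_{x_1}\otimes\dots\otimes P_{x_n}$ and the test function $(t_1,\dots,t_n)\mapsto(f(t_1),\dots,f(t_n))\in E^n$. The two integrals being compared are $(G_{x_j}f)_{j\le n}$ and $(P_{x_j}f)_{j\le n}$.\qed

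\subsection{The support and consistency of the induced mixtures}

\subsubsection{Proof of Lemma~\ref{lem:decay}}\label{pf:decay}

Cover $\mY\times L$ by finitely many of the neighborhoods in (D). This gives a compact $T$ with $\psi<\eps$ on $\mY\times L\times(\Theta\setminus T)$, and $\psi$ is bounded on the compact set $\mY\times L\times T$. If $\psi>0$, each density $\psi(\cdot,\gamma,t)$ is bounded away from zero, so $\nu(\mY)<\infty$. Take $L=\{\gamma\}$ and $\eps<1/\nu(\mY)$. Any $t\notin T$ would give $\int\psi(y,\gamma,t)\,d\nu(y)<1$, so $\Theta=T$.\qed

\subsubsection{Proof of Theorem~\ref{thm:mix}}\label{pf:mix}

Put $f(t):=\psi(\cdot,\cdot,t)$. In case~1, regard it as an element of $E=C(L,L^1(\nu))$, and in cases~2 and~3 as an element of $E=C(\mY\times L)$. Both spaces are separable. In case~1, the map $(\gamma,t)\mapsto\psi(\cdot,\gamma,t)\in L^1(\nu)$ is continuous by Scheff\'e's theorem. As $L$ is compact, $f$ is continuous, and $|f|\equiv1$. In the other cases, $f$ is continuous because $\mY\times L$ is compact, and bounded by hypothesis.

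Bochner integrals commute with evaluation at a point and with integration over a Borel subset of $\mY$. Hence, using Fubini's theorem in case~1, $P_xf$ is the function $(y,\gamma)\mapsto\rho^P_{\gamma,x}(y)$, and likewise for $G$. By Lemma~\ref{lem:cont}, $Pf$ is continuous on $K$. Theorem~\ref{thm:main}, or case~3 of Theorem~\ref{thm:var}, now shows that for every $\eta>0$, with positive probability
\begin{equation}\label{eq:close}
\|Gf-Pf\|_K<\eta.
\end{equation}
This is the assertion in case~2. It also gives case~1, since $\int(\sqrt p-\sqrt q)^2\,d\nu\le\int|p-q|\,d\nu$.

In case~3, the function $\rho^P$ is continuous and positive on the compact set $\mY\times L\times K$, so it has a minimum $c>0$. For $\eta=\delta c$ with $0<\delta<1$, inequality~\eqref{eq:close} gives $\rho^G\ge(1-\delta)\rho^P$ on this set. Therefore $\KL{\rho^P_{\gamma,x}}{\rho^G_{\gamma,x}}\le-\log(1-\delta)$ on $L\times K$, and this is less than $\eps$ for small $\delta$.\qed

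\subsubsection{Proof of Theorem~\ref{thm:cons}}\label{pf:cons}

Fix $0<\delta<1$. Since $\mY\times\Theta$ is compact, there are constants with $0<b\le\psi(\cdot,\gamma_0,\cdot)\le B$, and there is an open neighborhood $N$ of $\gamma_0$ such that
\[
\psi(\cdot,\gamma',\cdot)\ge(1-\delta)\,\psi(\cdot,\gamma_0,\cdot)\qquad\text{for all }\gamma'\in N.
\]
Choose a compact $K\subset\mX$ to which the law of the predictor gives mass at least $1-\delta$. By case~3 of Theorem~\ref{thm:mix} and independence, with positive probability both $\gamma\in N$ and $\KL{\rho^P_{\gamma_0,x}}{\rho^G_{\gamma_0,x}}<\delta$ for all $x\in K$. For $x\notin K$ this divergence is at most $\log(B/b)$. On this event $\rho^G_{\gamma,x}\ge(1-\delta)\rho^G_{\gamma_0,x}$ for all $x$, so integrating over the predictor gives
\[
\KL{m^0}{m}\le-\log(1-\delta)+\delta+\delta\log(B/b).
\]
The right-hand side tends to zero with $\delta$, and Schwartz's theorem applies.\qed

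\end{document}
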